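# Llull and Copeland Voting Charge a Briber Different Prices for Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Copeland$^\alpha$ election a head-to-head victory is worth one point and a tie is worth $\alpha$ points. Bribery in these elections is known to be NP-complete whether or not voters may cast irrational, that is, intransitive, ballots. This paper asks what such ballots are worth to the briber. We define the *price of rationality* as the worst-case number of additional voters who must be bribed to make a given candidate win when bribed voters have to submit linear orders.

For $m$ candidates, the price is $\Theta(\log m)$ under Copeland voting ($\alpha=\frac12$). Under Llull voting ($\alpha=1$) it lies between $\Omega(\sqrt{m/\log m})$ and $O(\sqrt m\log^{3/2}m)$. These results hold in both the nonunique-winner and the unique-winner model. The bounds for Llull voting also hold for $\frac12<\alpha<1$ in the nonunique-winner model. In every other case the price is unbounded already for a fixed number of candidates, depending on $\alpha$. If the number of voters is odd, the price is $\Theta(\log m)$ for all $\alpha$.

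As an application, we give a polynomial-time algorithm for constructive unit-cost bribery under Copeland$^{1/2}$ that bribes at most $2b+O(\sqrt{b\log m}+\log m)$ voters, where $b$ is the optimum.

## 1 Introduction

### 1.1 Some Background: Llull's Irrational Voters

In the thirteenth century Ramon Llull proposed filling church offices by putting each pair of candidates to a separate vote [HP01]. Copeland's rule [Cop51] rests on the same idea. Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe [FHHR09] placed both in a single family, Copeland$^\alpha$, whose members differ only in the reward for a tied contest.

A voter who answers one pairwise question at a time may well produce a cycle. Accordingly, [FHHR09] treats two kinds of voters. Rational voters submit linear orders, and irrational voters submit arbitrary tables of pairwise preferences. In that paper's classification of standard bribery and control, the two models always have the same complexity.

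Equal complexity need not mean equal cost. A briber who dictates tables controls $\binom m2$ bits per voter, while a briber confined to linear orders controls only about $m\log m$. How many more voters must the second briber buy? The answer turns out to depend sharply on the value of a tie.

### 1.2 Earlier Work

The complexity of bribery was first studied in [FHH09], and NP-completeness for all Copeland$^\alpha$ systems is from [FHHR09]. Faliszewski, Hemaspaandra, and Schnoor [FHS08, FHS10] studied coalitional manipulation. For rational voters they proved NP-completeness when $\alpha\ne\frac12$, and for irrational voters they gave polynomial-time algorithms when $\alpha\in\{0,\frac12,1\}$. Ballots with ties [FH15] and partial ballots [NW14] have also been compared with linear orders from the viewpoint of complexity. We know of no earlier comparison of the optimal bribery costs for rational and irrational ballots.

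The closest combinatorial results concern McGarvey's theorem [McG53] that linear orders can produce any pattern of head-to-head outcomes. Stearns [Ste59] and Erdős and Moser [EM64] showed that the worst case requires $\Theta(m/\log m)$ voters. A briber's task is easier in that only scores matter. It is harder in that the unbribed voters contribute arbitrary margins, and each new ballot displaces an old one.

As to approximation, Xia [Xia12] gave an $O(\log m)$-approximation for the Copeland margin of victory, which is a destructive bribery problem. Dey and Narahari [DN15] estimated that quantity by sampling voters. Copeland shift bribery is hard to approximate under standard hypotheses [FMS19]. We know of no earlier approximation guarantee for the constructive bribery problem of [FHHR09].

### 1.3 Outline of Our Results

Table 1 summarizes Theorems 3.1 and 4.1. Throughout, voters are unweighted and each bribe has unit cost.

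| Tie value | Nonunique winner | Unique winner |
|---|---|---|
| $0\le\alpha<\frac12$ | unbounded | unbounded |
| $\alpha=\frac12$ (Copeland) | $\Theta(\log m)$ | $\Theta(\log m)$ |
| $\frac12<\alpha<1$ | $\tilde\Theta(\sqrt m)$ | unbounded |
| $\alpha=1$ (Llull) | $\tilde\Theta(\sqrt m)$ | $\tilde\Theta(\sqrt m)$ |
| any $\alpha$, odd number of voters | $\Theta(\log m)$ | $\Theta(\log m)$ |

*Table 1: The price of rationality for $m$ candidates. Here $\tilde\Theta(\sqrt m)$ means between $\Omega(\sqrt{m/\log m})$ and $O(\sqrt m\log^{3/2}m)$. "Unbounded" means infinite for all $m$ beyond a constant depending on $\alpha$.*

Thus Llull's and Copeland's systems are the only members of the family whose price is finite in both winner models.

The three regimes arise because a tie hands out $2\alpha$ points while a decided contest hands out one. At $\alpha=\frac12$ the briber is indifferent to ties. Above $\frac12$ the briber may have to avoid all of them. In the unbounded cases the briber can be forced to hit particular ties exactly.

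Our upper bounds use an auction in which candidates bid for points, together with a proof that its outcome can be expressed by few linear orders. The auction adapts ideas of Bertsekas [Ber88] and of Goldberg and Tarjan [GT88]. For Llull voting we add a random perturbation that needs few ballots and leaves a sparse set of ties whatever the auction does. Our lower bounds use padding candidates in the manner of [FHHR09], the standard example of Dushnik and Miller [DM41], and counting in the manner of [Ste59].

### 1.4 Organization

Section 2 gives definitions and two tools for building ballots. Section 3 proves the upper bounds and derives the approximation algorithm. Section 4 proves the lower bounds, and Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Elections and Tallies

An election $E=(C,V)$ has $m\ge2$ candidates and $n\ge1$ voters. We write $\ell=\lceil\log_2m\rceil$. A *preference table* chooses one candidate from each pair. A ballot is *rational* if it is a linear order.

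The *tally* of a collection $U$ of ballots is the antisymmetric matrix
$$\tau_U(u,v)=\tfrac12\bigl(\#\{\text{ballots preferring }u\text{ to }v\}-\#\{\text{ballots preferring }v\text{ to }u\}\bigr).$$
Changing one ballot changes each entry by at most one. More generally, an *even tally* is any antisymmetric integer matrix. An *odd tally* is an antisymmetric matrix whose off-diagonal entries lie in $\mathbb Z+\frac12$.

Under a tally $\mu$, candidate $u$ *defeats* $v$ if $\mu(u,v)>0$, and *ties* $v\neq u$ if $\mu(u,v)=0$. The *tie graph* joins the tied pairs. For rational $\alpha\in[0,1]$, a candidate's *$\alpha$-score* is its number of victories plus $\alpha$ times its number of ties. The Copeland$^\alpha$ winners are the candidates of highest $\alpha$-score. In the absence of ties, $\alpha$ is irrelevant.

### 2.2 Bribery Problems

The briber replaces the ballots of some voters in order to make a given candidate $p$ a winner (the *nonunique-winner model*) or the only winner (the *unique-winner model*). Fix $\alpha$ and a winner model.

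**Definition 2.1.** For an election with rational voters and a candidate $p$, let $b_{\rm irr}$ be the least number of voters in a successful bribery whose new ballots are arbitrary preference tables. Let $b_{\rm rat}$ be the least number when the new ballots must be linear orders. The *price of rationality* for $m$ candidates is the supremum of $b_{\rm rat}-b_{\rm irr}$ over all instances with at most $m$ candidates.

We have $b_{\rm irr}\le b_{\rm rat}\le n$, since all voters can be told to rank $p$ first. The destructive analogue of the price is zero: to lift a rival above $p$, it is best to rank that rival first and $p$ last.

### 2.3 Realizing Tallies with Rational Voters

An even tally is *$q$-realizable* if it is the tally of $2q$ linear orders. The sum of a $q$-realizable and a $q'$-realizable tally is $(q+q')$-realizable. Since an order and its reverse cancel, $q$ can always be increased. We identify a set of arcs with the tally to which each arc $(u,v)$ contributes $+1$ at $(u,v)$ and $-1$ at $(v,u)$.

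Let $A_1,B_1,\dots,A_s,B_s$ be pairwise disjoint sets of candidates, and let $h:C\to\mathbb R$. We call
$$\{(a,b): a\in A_i,\ b\in B_i\text{ for some }i,\text{ and }h(a)>h(b)\}$$
a *layer*. Layers are a slight generalization of the bilevel graphs of [EM64]. A union of layers on disjoint candidate sets is again a layer.

**Lemma 2.2.**

1. For $X\subseteq C$ and $h:C\to\mathbb R$, the tally that equals $\operatorname{sgn}(h(u)-h(v))$ on $X\times X$ and is zero elsewhere is 1-realizable.
2. Every layer is 1-realizable.

**Proof.** Suppose $C$ is partitioned into parts, and the $i$th part carries two orders $P_i$ and $P'_i$. The ballots $P_1>P_2>\cdots$ and $\cdots>P'_2>P'_1$ cancel on pairs from different parts. So we may treat each part separately, with unused candidates as singletons.

For (1), sort $X$ by decreasing $h$ in both ballots, breaking ties in opposite ways.

For (2), let $P_i$ sort $A_i\cup B_i$ by decreasing $h$, with members of $B_i$ first among equal values. Let $P_i'$ list $A_i$ and then $B_i$, each in the reverse of its order in $P_i$. The two orders agree exactly on the arcs of the layer. ∎

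A single arc is a layer, so every even tally is $q$-realizable for some $q$. This is McGarvey's construction. The next lemma is the dyadic decomposition familiar from range searching [Ben80].

**Lemma 2.3.** Let $A,B\subseteq C$ and $g,h,h':C\to\mathbb R$. The arcs $(a,b)\in A\times B$ with $g(a)>g(b)$ and $h(a)>h'(b)$ can be partitioned into $\ell$ layers on $A\cup B$.

**Proof.** Replace the values of $g$ by their ranks, written with $\ell$ bits. Group the arcs by the first position at which the ranks of their endpoints differ. For a fixed position and a fixed common prefix $w$, tails have prefix $w1$ and heads have prefix $w0$. All these sets of tails and heads are disjoint. Using $h$ on tails and $h'$ on heads shows that each position yields one layer. ∎

## 3 Upper Bounds

The main result of this section is the following.

**Theorem 3.1.**

1. Suppose that $\alpha=\frac12$ or that the number of voters is odd. Then, in both winner models, $b_{\rm rat}\le b_{\rm irr}+57\ell+1$. Moreover, any successful bribery with tables can be converted in polynomial time into one with linear orders and at most $57\ell+1$ more voters.
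2. Suppose that $\alpha=1$, or that $\frac12<\alpha<1$ and we are in the nonunique-winner model. Then $b_{\rm rat}\le b_{\rm irr}+O(\sqrt m\log^{3/2}m)$, with an absolute implied constant.

Section 3.1 shows how rational ballots can reproduce the $\frac12$-scores of irrational ones. Sections 3.2 and 3.3 then prove the two parts.

### 3.1 Matching Scores with Rational Ballots

Identify $C$ with $\{0,\dots,m-1\}$. For an integer $K\ge1$ let $[z]_K=\max(-K,\min(K,z))$. Given a vector $x\in\mathbb N^C$ of *bids*, define the even tally
$$R^K_x(u,v)=\Bigl[\,\Bigl\lfloor\frac{x_u+v}{m}\Bigr\rfloor-\Bigl\lfloor\frac{x_v+u}{m}\Bigr\rfloor\,\Bigr]_K .$$
As $u$'s bid rises, $u$ gains ground on its opponents one at a time, in cyclic order. Note that the entry at $(u,v)$ involves no bids other than $x_u$ and $x_v$.

**Lemma 3.2.** Let $\mu$ be a tally, and let $D$ be an even tally with entries in $[-K,K]$. There is an $x\in\{0,\dots,m^2(K+1)\}^C$ such that every candidate has the same $\frac12$-score under $\mu+R_x^K$ as under $\mu+D$. Such an $x$ can be found in time polynomial in $K$ and the size of $\mu$.

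**Proof.** Call a candidate's $\frac12$-score under $\mu+D$ its *target*. Start with $x=0$. While some candidate $u$ is below its target under $\mu+R^K_x$, increase $x_u$ by one.

Let the *unit* be $\frac12$ if $\mu$ is even and $1$ if $\mu$ is odd. All scores and targets are multiples of the unit. A step changes at most one contest, and moves its entry by one in $u$'s favor. So $u$ gains at most one unit and nobody else gains. It follows that a candidate with a positive bid is never above its target.

Suppose that $u$ is below its target and $x_u\ge(m-1)m(K+1)$. Scores and targets both sum to $\binom m2$, so some candidate is above its target, and that candidate's bid is zero. Hence two consecutive bid values in $[0,x_u]$ differ by at least $m(K+1)$. Let $X$ be the set of candidates above this gap.

The members of $X$ have positive bids and include $u$. So their total score is below their total target. On the other hand, for $a\in X$ and $c\notin X$,
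$$\lfloor (x_a+c)/m\rfloor\ \ge\ \lfloor x_c/m\rfloor+K+1\ \ge\ \lfloor (x_c+a)/m\rfloor+K,$$
and therefore $R_x^K(a,c)=K\ge D(a,c)$. The contests within $X$ distribute $\binom{|X|}2$ points under any tally. Thus the total score of $X$ is at least its total target, a contradiction.

So the bids stay in the stated range, and the process stops within $m^3(K+1)$ steps. At that point nobody is below target, and hence everybody is on target. ∎

**Lemma 3.3.** For every $x$, the tally $R_x^K$ is $(K+8\ell)$-realizable. The ballots can be computed in time polynomial in $K$ and the size of $x$.

**Proof.** Write $x_u=my_u+s_u$ with $0\le s_u<m$. Let $e(u,v)=1$ if $s_u>m-1-v$, and $e(u,v)=0$ otherwise. Then
$$R^K_x(u,v)=[\,y_u-y_v+e(u,v)-e(v,u)\,]_K .$$
The tally
$$G(u,v)=[y_u-y_v]_K=\sum_{i=0}^{K-1}\operatorname{sgn}\Bigl(\Bigl\lfloor\frac{y_u+i}K\Bigr\rfloor-\Bigl\lfloor\frac{y_v+i}K\Bigr\rfloor\Bigr)$$
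is $K$-realizable by Lemma 2.2(1).

Let $H$ consist of the arcs $(u,v)$, $u\ne v$, that have $e(u,v)=1$ and satisfy either

- $|y_u-y_v|<K$, or
- $y_u-y_v=-K$ and $e(v,u)=0$.

Checking the cases in which $|y_u-y_v|$ is less than, equal to, and greater than $K$ gives $R_x^K=G+H$. It remains to partition $H$ into $8\ell$ layers.

Let $C_j=\{u:\lfloor y_u/K\rfloor=j\}$ and $r_u=y_u\bmod K$. Every arc of $H$ lies within one block $C_j$ or joins consecutive blocks. We apply Lemma 2.3 with $h(u)=s_u$ and $h'(v)=m-1-v$, so that its second condition says $e(u,v)=1$.

Within a block, $|y_u-y_v|<K$ always holds. The choices $g(u)=u$ and $g(u)=-u$ cover these arcs with $2\ell$ layers, and all blocks can be handled simultaneously.

Between $C_j$ and $C_{j+1}$, the arcs of $H$ are those with $e(u,v)=1$ that are of one of three kinds:

1. $u\in C_j$, $v\in C_{j+1}$, and $r_u>r_v$. Take $g=r$.
2. $u\in C_{j+1}$, $v\in C_j$, and $r_u<r_v$. Take $g=-r$.
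3. $u\in C_j$, $v\in C_{j+1}$, $r_u=r_v$, and $m-u>s_v$. For each residue separately, take $g(u)=m-u$ on $C_j$ and $g(v)=s_v$ on $C_{j+1}$. Different residues involve disjoint candidates.

This uses $3\ell$ layers. All even $j$ can be handled simultaneously, and so can all odd $j$. The total is $2\ell+6\ell$. ∎

### 3.2 Copeland Voting

Lemmas 3.2 and 3.3 have an overhead of $16\ell$ ballots. A briber cannot add ballots, and the voters bought to supply them may already have been voting as the briber wished. We therefore buy a representative sample.

**Lemma 3.4.** Given $n$ preference tables and an integer $r$ with $1\le r\le n$, one can find in polynomial time $r$ of the tables with the following property. Whenever a fraction $\rho$ of all the tables prefer $u$ to $v$, at least $\rho r-\sqrt{r\ell}$ of the chosen ones do.

**Proof.** Choose the $r$ tables uniformly at random. Hoeffding's inequality holds for sampling without replacement [Hoe63], so a given ordered pair fails with probability at most $e^{-2\ell}\le m^{-2}$. The expected number of failures is thus less than one. The conditional failure probabilities are hypergeometric tails, so the method of conditional expectations applies. ∎

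**Lemma 3.5.** Let $E'$ arise from $E$ by giving arbitrary tables to $k$ voters, and let $q\ge1$ be an integer. Put $k'=k+6q+9\ell+1$ and suppose that $n>k'$. Then one can find in polynomial time

- a set $W$ of $2w\le k'$ voters, with $w>q$, and
- an even tally $D$ with entries in $[-(w-q),w-q]$

such that every contest has the same outcome under $\tau_{V-W}+D$ as in $E'$. Here the voters in $V-W$ cast their original ballots.

**Proof.** Apply Lemma 3.4 to $E'$ with $r=6q+9\ell$. Let $W$ consist of the $k$ bribed voters, the sample, and one further voter if needed to make $|W|$ even. Let $\tau'$ be the tally of $E'$, and let $\tau'_W$ be the tally of $W$'s ballots in $E'$. Put $D(u,v)=[\tau'_W(u,v)]_{w-q}$.

This truncation changes an entry by at most $q$. So it preserves the outcome of each contest with $|\tau'(u,v)|>q$.

In any other contest, each side has at least $n/2-q\ge n/3$ supporters in $E'$. Since $\sqrt{r\ell}\le r/6+3\ell/2$, each side has at least $r/3-\sqrt{r\ell}\ge q$ supporters in the sample. Hence $|\tau'_W(u,v)|\le w-q$, and the truncation does nothing. ∎

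**Proof of Theorem 3.1(1).** Let $E'$ result from a successful bribery of $k$ voters, and put $q=8\ell$. If $n\le k+57\ell+1$, bribe everybody.

Otherwise take $W$ and $D$ from Lemma 3.5, and apply Lemma 3.2 with $\mu=\tau_{V-W}$ and $K=w-q$. By Lemma 3.3, the resulting $R^K_x$ is the tally of $2w$ linear orders. Give these orders to the voters in $W$. Every candidate now has the same $\frac12$-score as in $E'$. Under either hypothesis of the theorem, these scores determine the winners. ∎

### 3.3 Llull Voting

For $\alpha>\frac12$, the ties that the auction leaves behind are harmful. Breaking them directly can be expensive, because they may form a dense, unstructured graph. We first make that graph sparse.

**Lemma 3.6.** There is an integer $q_0=O(\sqrt m\log^{3/2}m)$ with the following property. If $\mu$ is an even tally under which all $\frac12$-scores are integers, then there is a $q_0$-realizable $D$ such that $\mu+D$ has no ties and has the same $\frac12$-scores as $\mu$.

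**Proof.** Since the scores are integers, the tie graph of $\mu$ has even degrees. Let $D_0$ be an orientation of it with equal indegree and outdegree at each vertex. Then $\mu+D_0$ has no ties and has the right scores. As $D_0$ is $m^2$-realizable, we may assume that $m$ is large. Put
$$J=\ell^2,\qquad L=\lceil\sqrt{m/\ell}\,\rceil,\qquad K=JL+1,\qquad M=m^2(K+1)+1 .$$

*The perturbation.* Choose vectors $a_u\in\{0,1\}^J$, for $u\in C$, such that any $\ell$ of them are linearly independent. This can be done greedily over $\mathbb F_2$, as in the Gilbert–Varshamov bound: each new vector must avoid at most $m^{\ell-1}<2^J$ sums of earlier ones. Independence over $\mathbb F_2$ implies independence over $\mathbb Q$. For vectors $z_u\in\{0,\dots,L-1\}^J$, define
$$Z(u,v)=\langle a_u,z_v\rangle-\langle a_v,z_u\rangle .$$

Write each coordinate of $z_u$ as a sum of $L-1$ zero-one values. This expresses $Z$ as a sum of at most $JL$ tallies of the form $\beta_u\gamma_v-\beta_v\gamma_u$, with $\beta,\gamma\in\{0,1\}^C$. Each of these is covered by Lemma 2.2(1), with $X=\{u:(\beta_u,\gamma_u)\neq(0,0)\}$ and $h=\beta-\gamma$. So $Z$ is $JL$-realizable, and its entries lie in $[-JL,JL]$.

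**Claim 3.7.** The vectors $z_u$ can be chosen so that the following holds for every $x\in\{0,\dots,M-1\}^C$ and every set $S$ of $L$ candidates. Under $\mu+Z+R^K_x$, fewer than $L$ candidates outside $S$ tie $\ell$ or more members of $S$.

*Proof of Claim 3.7.* Choose the $z_u$ independently and uniformly. Fix $S$ and the bids of its members, and condition on the $z_u$ with $u\in S$. Call $v\notin S$ *exposed* if some value of $x_v$ makes $v$ tie at least $\ell$ members of $S$. This event depends only on $z_v$, so the events for different $v$ are independent.

Fix $x_v$ and $\ell$ members of $S$. Ties with all of these members prescribe the values of $\ell$ independent linear forms in $z_v$. Some $\ell$ coordinates of $z_v$ are then determined by the others, so this has probability at most $L^{-\ell}$. Hence $v$ is exposed with probability at most $M\binom L\ell L^{-\ell}\le M/\ell!$.

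The probability that $L$ or more candidates are exposed is therefore at most $(mM/\ell!)^L$. There are at most $(mM)^L$ choices of $S$ and its bids. So the claim fails with probability at most $(m^2M^2/\ell!)^L$. This is less than one for large $m$, because $M$ is polynomial in $m$ and $\ell!$ is superpolynomial in $m$. ∎

*The auction.* Fix such a $Z$. Apply Lemma 3.2 to the tally $\mu+Z$, with $D_0-Z$ in the role of $D$. We obtain $x$ such that $\mu+Z+R_x^K$ has the same $\frac12$-scores as $\mu$. Its tie graph $\Gamma$ again has even degrees.

*The remaining ties are sparse.* Put $d=\lceil\max(3L,\,2\ell m/L)\rceil$. Suppose that $\Gamma$ has a subgraph of minimum degree at least $d$, on a vertex set $Y$. Then $|Y|>3L$. Let $S$ be a uniformly random $L$-subset of $Y$.

Given that $v\in Y$ is not in $S$, its number of neighbors in $S$ is hypergeometric. The mean is at least $Ld/m\ge2\ell$, and the variance is at most the mean. By Chebyshev's inequality, this number is below $\ell$ with probability at most $2/\ell\le\frac12$. So, in expectation, at least $(|Y|-L)/2>L$ vertices outside $S$ have $\ell$ or more neighbors in $S$. This contradicts Claim 3.7.

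Thus every nonempty subgraph of $\Gamma$ has a vertex of degree less than $d$, and so $\Gamma$ splits into $d$ forests. Each forest splits into two forests of stars, according to the parity of depth.

Let $D_1$ be an orientation of $\Gamma$ with equal indegrees and outdegrees. An oriented forest of stars consists of two layers: the arcs leaving the centers and the arcs entering them. Hence $D_1$ is $4d$-realizable.

Finally, put $D=Z+R_x^K+D_1$. Then $\mu+D$ has no ties and has the right scores. The tally $D$ is $q_0$-realizable for $q_0=JL+K+8\ell+4d=O(\sqrt m\,\ell^{3/2})$. ∎

**Proof of Theorem 3.1(2).** By part (1) we may assume that $n$ is even. Let $E'$ result from an optimal bribery with tables, and put $q=1+8\ell+q_0$. If $n\le b_{\rm irr}+6q+9\ell+1$, bribe everybody. Otherwise take $W$ and $D$ from Lemma 3.5, and let $\mu=\tau_{V-W}$.

We break all ties of $\mu+D$ by changing the corresponding entries of $D$ by one. Candidate $p$ wins all of its ties. The other ties are oriented so that each vertex's indegree and outdegree differ by at most one, which is possible in every graph. Call the result $D^*$.

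Under $\mu+D^*$, the score of $p$ is an integer $P$ that is at least its $\alpha$-score in $E'$. A rival with $i$ victories and $t$ ties in $E'$ now has at most $i+\lceil t/2\rceil$ points. There are two cases.

- In the nonunique-winner model, $i+t/2\le i+\alpha t\le P$. Since $P$ is an integer, $i+\lceil t/2\rceil\le P$.
- In the unique-winner model with $\alpha=1$, we have $i+\lceil t/2\rceil\le i+t<P$.

So $p$ still wins in the required sense.

The entries of $D^*$ are at most $w-q+1$ in absolute value. By Lemmas 3.2 and 3.3, there is a $(w-q+1+8\ell)$-realizable $D'$ such that $\mu+D'$ has the same integer $\frac12$-scores as $\mu+D^*$. Lemma 3.6 gives a $q_0$-realizable $D''$ that removes all ties of $\mu+D'$ and keeps these scores.

The sum $D'+D''$ is the tally of $2w$ linear orders, which we give to the voters in $W$. The resulting election has no ties, so its $\alpha$-scores are those of $\mu+D^*$. We have bribed $2w\le b_{\rm irr}+O(q)$ voters. ∎

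### 3.4 An Approximation Algorithm

Theorem 3.1(1) lets us use irrational ballots as a relaxation and round afterward.

**Corollary 3.8.** Suppose that $\alpha=\frac12$ or that the number of voters is odd. In both winner models, one can compute in polynomial time a successful bribery with linear orders that uses at most
$$2b+O\bigl(\sqrt{b\log m}+\log m\bigr)$$
voters, where $b=b_{\rm irr}\le b_{\rm rat}$.

**Proof.** For $k=0,1,2,\dots$, put $r=2k+4\lceil\sqrt{2k\ell}\,\rceil+4\ell$. If $r\ge n$, bribe everybody and stop. Otherwise, let $S$ be the sample of size $r$ given by Lemma 3.4, and test whether giving suitable tables to $S$ makes $p$ win.

The test is a flow problem, as in [KP01, FHS10]. We may let all of $S$ prefer $p$ to every rival. This fixes $p$'s score, and hence an upper bound for each rival's score. Every other contest distributes two half-points, or one whole point if $n$ is odd. Some of these units are forced to one side, and $S$ can assign the rest freely. Assigning them within the rivals' bounds is a bipartite maximum-flow problem. If the test succeeds, apply Theorem 3.1(1) and stop.

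It remains to show that we stop by the time $k=b$. Any side of a contest that currently wins or ties has at least $r/2-\sqrt{r\ell}\ge k$ supporters in $S$. If bribing $k$ voters changes the outcome of a contest, then the same outcome can be reached by turning at most $k$ supporters of such a side. With tables, this can be done within $S$ independently for all contests. So the test succeeds when $k=b$. ∎

## 4 Lower Bounds

The following theorem supplies the lower bounds in Table 1.

**Theorem 4.1.**

1. For every $\alpha$, in both winner models, and for every $k\ge1$, there is an election with $2^{O(k)}$ candidates and an odd number of voters in which $b_{\rm irr}\le1$ and $b_{\rm rat}>k$.
2. Suppose that $\alpha=1$, or that $\frac12<\alpha<1$ and we are in the nonunique-winner model. For every large $N$ there is an election with $m=3N+2$ candidates in which $b_{\rm irr}\le1$ and $b_{\rm rat}=\Omega(\sqrt{m/\log m})$.
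3. Suppose that $\alpha<\frac12$, or that $\frac12<\alpha<1$ and we are in the unique-winner model. There is an $m_0=m_0(\alpha)$ such that for every $s\ge1$ some election with $m_0$ candidates has $b_{\rm irr}\le3s$ and $b_{\rm rat}\ge6s-3$.

### 4.1 Constructing Instances of Elections

Each of our elections has a *core* $Q$ of $N$ candidates, surrounded by padding. A candidate's *core score* is the $\alpha$-score it earns against other members of $Q$.

**Lemma 4.2.** Let $\operatorname{cap}:Q\to\{0,\dots,N\}$. There are a set $C\supseteq Q\cup\{p\}$ of $3N+2$ candidates and a union $\Pi$ of five arc-disjoint layers, with no arcs inside $Q$, such that the following holds whenever all arcs of $\Pi$ are victories.

- Candidate $p$ is a winner if and only if each $c\in Q$ has core score at most $\operatorname{cap}(c)$.
- Candidate $p$ is the unique winner if and only if each $c\in Q$ has core score less than $\operatorname{cap}(c)$.

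**Proof.** Add $p$, a set $F=\{f_0,\dots,f_N\}$, and a set $F'$ of size $N$. The five layers are:

1. all arcs from $Q$ to $F'\cup\{p\}$;
2. all arcs from $p$ to $F\cup F'$;
3. all arcs from $F'$ to $F$;
4. the arcs $(f_i,c)$ with $c\in Q$ and $i\le\operatorname{cap}(c)$;
5. the arcs $(c,f_i)$ with $c\in Q$ and $i>\operatorname{cap}(c)$.

Then $p$ has $2N+1$ points, and each member of $F\cup F'$ has at most $2N$. Each $c\in Q$ earns $2N+1-\operatorname{cap}(c)$ points outside the core. ∎

Suppose we are given an even tally $\nu$ on $Q$, caps, a budget $k$, and a list of linear orders on $Q$. The *standard election* for these data contains the listed orders (extended arbitrarily to $C$), their reverses, and further linear orders realizing $\nu+(k+1)\Pi$. Its core tally is $\nu$, and no bribery of at most $k$ voters affects the outcomes in $\Pi$.

We will also use a simple count. Replacing at most $k$ linear orders by other linear orders changes a core tally by one of at most $N^{2kN}$ matrices $\Delta$. Each such $\Delta$ has integer entries in $[-k,k]$.

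### 4.2 A Logarithmic Price without Ties

The idea is to prepare a separate obstacle for every set of voters the briber might choose.

**Proof of Theorem 4.1(1).** There are $12(5k+1)$ *base voters*, grouped in pairs, and one further voter $v_0$. For each set $T$ of $k$ base voters, the core contains a gadget made of two blocks $A_T$ and $B_T$, each of size $k+2$. Thus $N=2^{O(k)}$.

*The election.* Order the core so that the gadgets appear one after another, with $A_T$ just before $B_T$. Let $\Phi$ contain an arc from each core candidate to each later one, except for the arcs from $A_T$ to $B_T$. Then $\Phi$ is 1-realizable: use this order and the order obtained by swapping the two blocks of every gadget, extended to $C$ as in Lemma 2.2.

Let $\operatorname{cap}(c)$ be the outdegree of $c$ in $\Phi$, plus $k+1$ if $c$ is in some $A_T$ and plus $1$ if $c$ is in some $B_T$. In the unique-winner model, add one to every cap.

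Initially, the base voters are $5k+1$ copies of each of the six pairs of ballots that realize $\Phi$ and the layers of $\Pi$. Every pair cancels on every set $A_T\times B_T$.

Now, for each $T$ in turn, choose $k$ pairs whose union contains $T$. In these $2k$ ballots move the gadget of $T$ to the top. The $k$ voters in $T$ put $A_T$ above $B_T$, and the other $k$ put $B_T$ above $A_T$. This does not disturb the order within any other gadget. Finally, $v_0$ ranks $B_T$ above $A_T$ for every $T$.

The tally is now $-\frac12$ on each $A_T\times B_T$. A contest involves at most two gadgets, so it was altered in at most $4k$ base ballots. Each arc of $\Phi\cup\Pi$ therefore has tally at least $5k+1-4k-\frac12$, and it survives $k$ bribes. The number of voters is odd, so there are no ties.

*One irrational ballot suffices.* In each gadget, let $v_0$ switch to preferring $a$ to $b$ for all $(a,b)\in A_T\times B_T$ outside a perfect matching. Each $a$ then wins $k+1$ of these contests and each $b$ wins one. So $p$ wins.

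*A rational bribery of $k$ voters fails.* The bribed voters lie in $T\cup\{v_0\}$ for some $T$. The voters outside this set contribute $-k/2$ on $A_T\times B_T$. So $a\in A_T$ defeats $b\in B_T$ if and only if all $k+1$ voters in $T\cup\{v_0\}$ prefer $a$ to $b$.

If $p$ wins, then each $a$ loses at least one of these contests and each $b$ wins at most one. The victories of $B_T$ over $A_T$ thus form a perfect matching $(b_i,a_i)$, $1\le i\le k+2$. For each $i$, some voter in $T\cup\{v_0\}$ prefers $b_i$ to $a_i$. Two indices $i\ne j$ must share such a voter. That voter's ballot contains the cycle $b_i>a_i>b_j>a_j>b_i$, a contradiction. ∎

### 4.3 The Price of Avoiding Ties

**Proof of Theorem 4.1(2).** Let $k=\lfloor\frac14\sqrt{N/\ln N}\rfloor$. Choose the entries of an even tally $\nu$ above the diagonal independently and uniformly from $\{-k,\dots,k\}$. For each of the possible changes $\Delta$, the probability that $\nu+\Delta$ has no ties is
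$$\Bigl(1-\frac1{2k+1}\Bigr)^{\binom N2}\le\exp\Bigl(-\frac{N(N-1)}{2(2k+1)}\Bigr).$$
For large $N$ we have $4k(2k+1)\ln N\le12k^2\ln N<N-1$, so this probability is less than $N^{-2kN}$. We can therefore fix $\nu$ such that every $\nu+\Delta$ has a tie.

Take any linear order on $Q$. Let $\sigma(c)$ be the core score of $c$ when each tie of $\nu$ is resolved against that order. Put $\operatorname{cap}=\sigma$ in the nonunique-winner model and $\operatorname{cap}=\sigma+1$ in the unique-winner model. Form the standard election with this order on the list.

The listed voter can produce the scores $\sigma$ by reversing his or her preference on exactly the tied pairs. So $b_{\rm irr}\le1$.

Any rational bribery of at most $k$ voters leaves a tie in the core. As $2\alpha>1$, the core scores then sum to more than $\binom N2=\sum_c\sigma(c)$. So some $c$ has core score above $\sigma(c)$, and at least $\sigma(c)+1$ if $\alpha=1$. In either case $p$ fails, and so $b_{\rm rat}>k$. ∎

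### 4.4 The Price of Hitting Ties

**Proof of Theorem 4.1(3).** Both cases use three disjoint sets $X_0,X_1,X_2$ in the core, with indices taken modulo 3. Put $\nu(u,v)=2s-1$ for $u\in X_i$ and $v\in X_{i+1}$, and call these arcs *forward*. We form the standard election with budget $k=6s-4$. Its list has $s$ copies of each of the three orders $X_i>X_{i+1}>X_{i+2}$, with any other core candidates last.

Each forward arc is supported by $2s$ of the $3s$ listed voters. By giving these voters tables, we can turn each forward arc into a tie or a loss as we please.

In contrast, a linear order contributes $\pm\frac12$ to the sum of the three entries along a directed triangle. So each rational bribe lowers that sum by at most one. For a triangle of forward arcs the sum starts at $6s-3$. Hence:

$(*)$ After a rational bribery of at most $k$ voters, every triangle of forward arcs retains a forward victory.

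It remains to choose the core and the caps, independently of $s$, so that $p$ can win by changing forward arcs but cannot win under $(*)$.

*Case 1: $\alpha<\frac12$.* Let the core consist of $X_0,X_1,X_2$, each of size $d>3/(1-2\alpha)$, so that $N=3d$. Let $\nu$ be zero within each $X_i$, and let every cap be $\lfloor\alpha(N-1)\rfloor+1$. Tying all core contests makes $p$ the unique winner.

Conversely, suppose that $p$ is a winner and that $j$ core contests are decided. Summing the core scores gives
$$\alpha N(N-1)+(1-2\alpha)j\le\alpha N(N-1)+N .$$
Thus $j\le N/(1-2\alpha)<d^2$. Index each $X_i$ by $\mathbb Z_d$. The triples $(u,v,u+v)$ form $d^2$ arc-disjoint forward triangles, so $(*)$ forces $j\ge d^2$. Hence no rational bribery of at most $k$ voters succeeds.

*Case 2: $\frac12<\alpha<1$, unique-winner model.* Let $t$ be the largest odd integer with $t(\alpha-\frac12)<\frac12$. The core consists of $X_0=\{x\}$, $X_1=\{y\}$, $X_2=\{z\}$, and candidates $c_1,\dots,c_t$, each of whom ties $y$ under $\nu$.

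Call these $t$ contests and the three forward ones *open*. Fix all other core contests in arbitrary directions, with tally $k+1$. Put
$$\sigma(x)=\sigma(c_i)=\tfrac12,\qquad \sigma(y)=1+\tfrac t2,\qquad \sigma(z)=\tfrac32 .$$
These values sum to $t+3$, the number of open contests. Let $\operatorname{cap}(c)$ be the number of $c$'s fixed core victories plus the integer $\sigma(c)+\frac12$.

Suppose that $y$ defeats $x$, $z$ defeats $y$, and the other open contests are tied. In the open contests, $x$ and each $c_i$ then earn $\alpha$, candidate $y$ earns $1+t\alpha$, and $z$ earns $1+\alpha$. All core scores are below their caps, so $p$ is the unique winner.

Conversely, suppose that $p$ is the unique winner after at most $k$ bribes. Each candidate's $\frac12$-score in the open contests is at most its $\alpha$-score there, which is less than $\sigma+\frac12$. So this $\frac12$-score is at most $\sigma$. By summing, it equals $\sigma$ for every candidate.

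Hence each $c_i$ ties $y$, and $y$ has $\frac12$-score one within the triangle. This cannot come from two ties, since $(t+2)(\alpha-\frac12)\ge\frac12$ would then bring $y$ to its cap. So $y$ wins one triangle contest and loses the other. Since $\sigma(x)=\frac12$, candidate $x$ does not defeat $y$. It follows that $y$ defeats $x$, $z$ defeats $y$, and $x$ ties $z$. No forward victory remains, so by $(*)$ the bribery was not rational. ∎

For $\alpha<\frac12$, even two irrational ballots can be worth far more than the entire price under Llull voting.

**Proposition 4.3.** Fix $\alpha<\frac12$. In both winner models, for every large $N$, there is an election with $m=3N+2$ candidates in which $b_{\rm irr}\le2$ and $b_{\rm rat}=\Omega(m/\log m)$.

**Proof.** Let $k=\lfloor N/(5\log_2N)\rfloor$, and let $\nu$ be a tournament on $Q$, viewed as a tally with entries $\pm1$. Use the caps of Case 1, and form the standard election with one listed order. That voter and the reverse voter together support every arc of $\nu$. With tables they can tie all core contests, so $b_{\rm irr}\le2$.

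As in Case 1, a successful bribery of at most $k$ voters leaves at most $j=\lfloor N/(1-2\alpha)\rfloor$ core contests decided. If the bribery is rational, then $\nu$ is determined by the change $\Delta$ together with at most $j$ arcs. So at most $N^{2kN+2j}$ tournaments admit such a bribery. For large $N$ this is less than $2^{\binom N2}$, and we take $\nu$ to be any other tournament. ∎

## 5 Conclusions

Rational and irrational bribery have the same complexity in Copeland$^\alpha$ elections, but they do not have the same cost. The worst-case difference is logarithmic in the number of candidates for Copeland voting, and roughly its square root for Llull voting. For every other tie value it is unbounded in at least one winner model.

Three questions remain open. First, our bounds for Llull voting differ by a factor of order $\log^2m$, and we do not know the exact order of growth. Second, our lower bounds for $\alpha\in\{\frac12,1\}$ use instances with $b_{\rm irr}\le1$, and it would be interesting to know how the difference behaves for larger budgets. Third, we do not know whether the factor 2 in Corollary 3.8 can be lowered in polynomial time.
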